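# Edge-Set Capacity and Multistar Inequalities for the Quadratic Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Quadratic Capacitated Vehicle Routing Problem (QCVRP), costs are charged on pairs of consecutive edges. Martinelli and Contardo strengthened their formulation of this problem with lifted capacity cuts and generalized large multistar inequalities, both indexed by sets of customers. We extend the two families to inequalities indexed by sets of edges. For arbitrary demands, one minimum cut separates the whole new multistar family exactly, and one minimum cut finds the best new capacity cut for a given customer set. For $n$ customers of unit demand and $K$ vehicles of capacity $Q\ge7$, with $n\ge240Q$ and $n/Q\le K\le n/5$, almost all of the $2^{\binom n2}$ multistar inequalities define distinct facets. So do almost all capacity cuts of a customer set whose size is $1$ modulo $Q$ and at most $n/3$. Finally, we construct instances on which all the inequalities of Martinelli and Contardo, together with all valid inequalities in the edge variables, give the bound zero. On one series of instances a single new capacity cut gives the optimal value, and on another a single new multistar inequality gives it asymptotically.

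**Key Words:** Quadratic capacitated vehicle routing problem, reload costs, multistar inequalities, exact separation, facets.

## 1. Introduction

This paper studies the Quadratic Capacitated Vehicle Routing Problem (QCVRP), proposed by Martinelli and Contardo [14, 15]. As in the Capacitated Vehicle Routing Problem (CVRP), $K$ vehicles of capacity $Q$ leave a depot to serve $n$ customers. The cost of a route, however, is a sum over its *q-edges*, that is, its pairs of edges that meet at a customer. Such costs model turn penalties and the reloading of freight between modes of transport.

The theoretical core of [14] is a set of inequalities that use q-edges to dominate their CVRP counterparts. Central among them are the lifted capacity cuts (Proposition 7 there) and the generalized large multistar inequalities (Propositions 11 and 12). Both count the crossings of the boundary of a customer set, and both are separated heuristically. The authors ask for further multistar inequalities designed for the QCVRP. Our starting point is that q-edges also measure the boundary of an arbitrary *edge* set, for instance the edges of one transport mode.

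We make four contributions. First, we derive capacity and multistar inequalities for edge sets. They contain the lifted capacity, framed capacity and multistar inequalities of [14] as special cases. Second, we separate the new multistar inequalities exactly with one minimum cut, and we do the same for the capacity cuts of a given customer set. Third, we prove that almost all edge sets give facets when demands are unit and the parameters satisfy the size conditions of Theorem 1. This yields $(1-o(1))2^{\binom n2}$ multistar facets, whereas the multistar family of [14] has at most $2^n$ members. Fourth, we show that one inequality of either family can improve the bound given by all the inequalities of [14] by an unbounded factor (Theorem 2).

Section 2 discusses related work and Section 3 recalls the formulation. Sections 4 and 5 give the inequalities and their separation. Sections 6 and 7 prove the two theorems, and Section 8 closes the paper. A label such as (MC32) refers to inequality (32) of the report [14], which is the version used in all our comparisons.

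## 2. Literature review

For the CVRP, Gouveia [9] obtained the generalized large multistar inequalities by projecting a single-commodity flow formulation. Other multistar families, including facets for unit demands, are discussed in [10]. Further projection results appear in [11], and separation routines in [12]. In set-partitioning models, the capacity cuts of Baldacci, Christofides and Mingozzi [2] count each route that meets a customer set only once. A related strengthening for route fragments appears in [16]. Our capacity cuts bound this route count using q-edge variables, and our flow description of the multistar inequalities is an analogue of Gouveia's result.

For the quadratic traveling salesman problem, Fischer and Helmberg [6] found facets among the triangle, conflicting edges and extended subtour inequalities, which [14] adapts. Later work treats the asymmetric polytope [4], clique trees [5], column generation [17] and semidefinite cuts [13].

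Treating edges as the nodes of a line graph is a familiar device. Gamvros, Gouveia and Raghavan [8] use it for reload cost trees. In the line graph, our capacity cuts for a single customer are analogous to the generalized subtour elimination constraints of Fischetti, Salazar González and Toth [7]. We have not found the families below in earlier work, and we know of no earlier facet result for the QCVRP.

## 3. Mathematical formulation

Let $V^+=\{1,\dots,n\}$ be the customers, let $0$ be the depot, and put $V=V^+\cup\{0\}$. Demands satisfy $1\le d_i\le Q$ and $d_0=0$, and $r(S)=\lceil d(S)/Q\rceil$. The graph is complete, and $E^+$ is the set of edges between customers. A q-edge is a path $(i,j,k)$ with $j\ne0$, identified with its reverse.

A *route* is a sequence $(0,v_1,\dots,v_\ell,0)$ with distinct customers, and we put $v_0=v_{\ell+1}=0$. It is *short* if $\ell\le2$ and *long* otherwise. In set operations a route stands for its customers. A *solution* consists of $K$ routes, each of demand at most $Q$, that partition $V^+$.

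We use the variables of [14]. The variables $w_i$ and $z_{ij}$ indicate the routes $(0,i,0)$ and $(0,i,j,0)$. The variables $x_{ij}$ and $y_{ijk}=y_{kji}$ indicate the edges and q-edges of long routes. We fix $z_{ij}=0$ if $d_i+d_j>Q$, and $y_{ijk}=0$ if $d_i+d_j+d_k>Q$.

Write $(U:T)$ for the edges between $U$ and $T$. Write $(U:T:W)$ for the q-edges with middle node in $T$, one end in $U$ and the other in $W$. Put $\delta(S)=(S:V\setminus S)$, and for $S\subseteq V^+$ put

$$\Gamma(S)=(S:V^+),\qquad \delta^{ioi}(S)=(S:V^+\setminus S:S),\qquad \delta^{ioo}(S)=(S:V^+\setminus S:V\setminus S).$$

A member $(i,j,k)$ of $\delta^{ioo}(S)$ is written with $i\in S$. A variable applied to a set denotes a sum. Thus $h(S)=w(S)+z(\Gamma(S))$ counts the short routes that meet $S$. The usual CVRP variables are $\xi_{ij}=x_{ij}+z_{ij}$ and $\xi_{0i}=x_{0i}+2w_i+z(\Gamma(i))$.

The QCVRP asks to minimize

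$$2\sum_i c_{0i}w_i+\sum_{ij\in E^+}(c_{0ij}+c_{0ji})z_{ij}+\sum_{(i,j,k)} c_{ijk}y_{ijk}\tag{1}$$

over nonnegative variables satisfying

$$x_{ij}=\sum_k y_{ijk}=\sum_k y_{jik}\quad(ij\in E^+),\qquad x_{0i}=\sum_k y_{0ik}\quad(i\in V^+),\tag{2}$$

$$y(V:i:V)+h(i)=1\quad(i\in V^+),\tag{3}$$

$$\tfrac12x(\delta(0))+h(V^+)=K,\tag{4}$$

together with $\xi(\delta(S))\ge2r(S)$, $y_{0ij}+y_{0ji}+z_{ij}\le1$ and integrality. Let $\mathcal P$ be the convex hull of the solutions. Comparisons between inequalities always assume (2)–(4) and nonnegativity.

## 4. Valid inequalities

For $F\subseteq E^+$, the *boundary* $\partial F$ is the set of q-edges $(i,j,k)$ with $ij\in F$ and $jk\notin F$, written in this order. The node $k$ may be the depot. An *$F$-run* of a long route is a maximal subpath $(v_p,\dots,v_q)$, $p<q$, whose edges lie in $F$. At a solution, $y(\partial F)$ is twice the number of $F$-runs.

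Equations (2) give

$$y(\partial F)=2x(F)-2y(\{(i,j,k):ij,jk\in F\}),\tag{5}$$

$$y(\partial\Gamma(S))=x(0:S)+y(\delta^{ioo}(S))=x(\delta(S))-2y(\delta^{ioi}(S)).\tag{6}$$

### 4.1 Edge-set capacity cuts

The lifted capacity cuts of [14] ignore an excursion from $S$ that visits a single customer. We ignore excursions of any length that stay in a chosen edge set. For $S\subseteq V^+$ and $\Gamma(S)\subseteq F\subseteq E^+$, the *edge-set capacity cut* is

$$\kappa(S,F):=y(\partial F)+2h(S)\ge2r(S).\tag{7}$$

**Proposition 1** *Every solution satisfies (7). More generally, let $S_1,\dots,S_t\subseteq V^+$ be pairwise nested or disjoint, and let $\sum_j\alpha_j\xi(\delta(S_j))\ge\beta$ be valid for the CVRP, with $\alpha\ge0$. Then every solution satisfies $\sum_j\alpha_j\kappa(S_j,F_j)\ge\beta$ whenever $\Gamma(S_j)\subseteq F_j\subseteq E^+$ for all $j$.*

**Proof.** Let $\nu(S)$ be the number of routes that meet $S$. A long route that meets $S$ uses an edge of $\Gamma(S)$, so it has an $F$-run. Hence $\kappa(S,F)\ge2\nu(S)\ge2r(S)$.

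For the second claim, order $V^+$ so that each $S_j$ is an interval, and rearrange every route in this order. The resulting solution has $\xi(\delta(S_j))=2\nu(S_j)$. Therefore $\sum_j2\alpha_j\nu(S_j)\ge\beta$. □

**Remark 1** Put $\kappa(S)=\kappa(S,\Gamma(S))$. By (6), $\kappa(S)=\xi(\delta(S))-2y(\delta^{ioi}(S))$, so (MC25) is the case $F=\Gamma(S)$ of (7). Its lifting (MC26) reads $\kappa(S\setminus S',\Gamma(S))\ge2r(S)$ with $r(S\setminus S')=r(S)$, and is also a case of (7). Applying Proposition 1 with $F_j=\Gamma(S_j)$ to the framed capacity inequalities of [1] gives (MC31).

Three more families of [14] are

$$y_{ijk}+y_{kij}\le x_{ij},\tag{MC15}$$

$$x_{ij}+y(i:V^+:j)\le1-z_{ij}-\max\{w_i,w_j\},\tag{MC20}$$

$$x_{ij}+y(i:A:j)+y(B:i:B)\le1-z_{ij}-w_i,\tag{MC21}$$

where $i,j,k$ are distinct customers and $A,B$ partition $V^+\setminus\{i,j\}$.

**Proposition 2** *The cuts (7) with $|S|=1$ imply (MC15), (MC20) and (MC21).*

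**Proof.** We have $\kappa(\{k\})=2$ for every customer $k$. By (5), the cut with $S=\{k\}$ and $F=\Gamma(k)\cup\{ij\}$ is exactly (MC15). The cut with $S=\{j\}$ and $F=\Gamma(j)\cup(i:A)$ reads

$$y(i:A:j)\le x(i:A)-y(A:i:A)-y(A:i:j)=y(A:i:V\setminus\{j\}).$$

Add $x_{ij}+y(B:i:B)$ to both sides. The right-hand side is then at most $y(V:i:V)\le1-z_{ij}-w_i$, which proves (MC21). Taking $B=\emptyset$, and also exchanging $i$ and $j$, gives (MC20). □

### 4.2 Edge-set multistar inequalities

A multistar inequality charges a vehicle for the customers next to a set as well as for those inside it. For any $F\subseteq E^+$, the *edge-set multistar inequality* is

$$s(F):=\sum_{(i,j,k)\in\partial F}(Q-d_j-2d_k)\,y_{ijk}-\sum_{ij\in F}(d_i+d_j)\,x_{ij}\ge0.\tag{8}$$

**Proposition 3** *Every solution satisfies (8).*

**Proof.** An $F$-run $(v_p,\dots,v_q)$ contributes $2Q-d_{v_p}-d_{v_q}-2d_{v_{p-1}}-2d_{v_{q+1}}$ to the first sum. It contributes $2\sum_{t=p}^qd_{v_t}-d_{v_p}-d_{v_q}$ to the second. Its contribution to $s(F)$ is therefore

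$$2\Big(Q-\sum_{t=p-1}^{q+1}d_{v_t}\Big),\tag{9}$$

which is nonnegative. □

Let $g(S)=\sum_{i\in S}d_ih(i)$. By (6), the generalized large multistar inequality of [14] can be written as

$$\frac Q2\,y(\partial\Gamma(S))\ge d(S)-g(S)+\sum_{\delta^{ioi}(S)}d_jy_{ijk}+\sum_{\delta^{ioo}(S)}(d_j+d_k)y_{ijk}.\tag{MC32}$$

We include the terms with $k=0$ in the last sum. Leaving them out only weakens the inequality.

**Proposition 4** *Inequality (MC32) is the case $F=\Gamma(S)$ of (8).*

**Proof.** For this $F$, the first sum in (8) equals

$$Q\,y(\partial\Gamma(S))-\sum_{i\in S}d_ix_{0i}-\sum_{\delta^{ioo}(S)}(d_j+2d_k)y_{ijk}.$$

Since $x(\delta(i))=2-2h(i)$, the second equals

$$2d(S)-2g(S)-\sum_{i\in S}d_ix_{0i}+2\sum_{\delta^{ioi}(S)}d_jy_{ijk}+\sum_{\delta^{ioo}(S)}d_jy_{ijk}.$$

Subtract and divide by two. □

## 5. Separation algorithms

In [14], inequality (MC32) is tested only on a set returned by a CVRP routine. The larger family can be separated exactly.

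**Proposition 5** *Consider a nonnegative point that satisfies (2)–(4) and the variable fixings of Section 3. Each of the following problems reduces to one minimum cut in a graph with $O(n^2)$ nodes and $O(n^3)$ edges:*

*(a) minimize $s(F)$ over all $F\subseteq E^+$;*

*(b) for a given nonempty $S$, minimize $\kappa(S,F)$ over all $F\supseteq\Gamma(S)$.*

*Moreover, the inequalities (8) have an extended formulation with $O(n^3)$ variables and constraints.*

**Proof.** Take one node for each edge of $E^+$, and a sink that represents all depot edges. Each q-edge links the nodes of its two edges. The links leaving a node set $F\subseteq E^+$ are exactly $\partial F$. For (b), give the links the capacities $y_{ijk}$ and contract $\Gamma(S)$ into a source.

For (a), put $b_{ij}=\sum_kd_k(y_{ijk}+y_{jik})\ge0$, and write

$$Q-d_j-2d_k=(Q-d_i-d_j-d_k)+(d_i-d_k).$$

The sum of $(d_i-d_k)y_{ijk}$ over $\partial F$ equals its sum over all ordered triples with $ij\in F$, because a triple with both edges in $F$ cancels its reverse. By (2), this sum is $\sum_{ij\in F}\big((d_i+d_j)x_{ij}-b_{ij}\big)$. Hence

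$$s(F)=\sum_{(i,j,k)\in\partial F}(Q-d_i-d_j-d_k)y_{ijk}-b(F).\tag{10}$$

Give each link the nonnegative capacity $(Q-d_i-d_j-d_k)y_{ijk}$. Join a new source to each $e\in E^+$ with capacity $b_e$. The cut that has $F$ on the source side has capacity $s(F)+b(E^+)$, which proves (a).

Thus all inequalities (8) hold if and only if this network carries a flow of value $b(E^+)$. The capacities and the flow value are linear in $y$, so the flow constraints form the required formulation. □

By Propositions 2 and 4, $n+1$ minimum cuts either find a violated inequality or certify that all of (MC15), (MC20), (MC21) and (MC32) hold.

## 6. Facet-defining inequalities

Let $H$ be a set of edges on $W\subseteq V^+$. Call its edges *red* and the other edges inside $W$ *blue*. We say that $H$ is *generic* if:

- **(G1)** for any set of at most four customers of $W$, and any prescribed colors of the edges to them, at least $|W|/20$ other customers of $W$ meet the prescription;
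- **(G2)** no red clique has more than $|W|/40$ customers.

A uniformly random $H$ is generic with probability $1-o(1)$ as $|W|\to\infty$. Indeed, each of the $O(|W|^4)$ prescriptions is met independently by each other customer with probability at least $1/16$, so Chernoff's bound gives (G1). A union bound over the possible cliques gives (G2).

Throughout this section we assume

$$d_i=1\ \ (i\in V^+),\qquad Q\ge7,\qquad n\ge240Q,\qquad n/Q\le K\le n/5.\tag{11}$$

This allows the tight fleet $K=\lceil n/Q\rceil$. We treat two cases together:

- **Case M:** inequality (8), with $S=\emptyset$ and $r=0$;
- **Case C:** inequality (7), with $|S|=(r-1)Q+1\le n/3$ for an integer $r\ge1$.

In both cases $W=V^+\setminus S$, $H$ is generic on $W$, and $F=\Gamma(S)\cup H$.

We have $|W|/20\ge8Q$, and each greedy construction below involves at most $4Q$ customers of $W$. By (G1), we can therefore always add a *fresh* (not yet used) customer of $W$ with up to four prescribed colors.

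A route is *full* if it has $Q$ customers. It is *blue* if it lies in $W$ and all its edges between customers are blue. A full route is *good* if it is blue, or if:

- in Case M, the path $(v_2,\dots,v_{Q-1})$ is red;
- in Case C, it meets $S$ and has exactly one $F$-run.

A solution is *tight* if it satisfies the inequality with equality. In Case M, by (9), this means that each long route is blue or good. In Case C it means that exactly $r$ routes meet $S$, that the long ones among them have one $F$-run each, and that all other long routes are blue.

**Lemma 1** *Suppose that we are given either $t\le3$ disjoint good routes, at most one of which meets $S$, or one short route ($t=1$) that occurs in some solution. Let $X$ be the set of their customers. Then $K-t$ long routes, depending only on $X$ and $t$, complete them to a tight solution.*

**Proof.** Let $r'=r-1$ if $X$ meets $S$, and $r'=r$ otherwise. Then $(r'-1)Q<|S\setminus X|\le r'Q$. Cover $S\setminus X$ with $r'$ full routes. All but the last lie in $S$, and the last visits its customers of $S$ and then follows a blue path of fresh customers. These routes are good.

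Let $W'$ be the set of uncovered customers, so that $|W\setminus W'|\le4Q\le|W|/40$. Any two customers of $W'$ have at least $|W|/40$ common blue neighbors in $W'$. By (G2), the connectivity of the blue graph on $W'$ is therefore at least its independence number. Every graph on at least three nodes with this property is Hamiltonian, by the theorem of Chvátal and Erdős [3].

Put $K'=K-t-r'$. We have $|W'|\ge2n/3-4Q\ge3K'$. We also have $|W'|\le K'Q$, because $n\le KQ$ and, in the case of a short route, $n-|X|\le(K-1)Q$. Cut a blue Hamiltonian path of $W'$ into $K'$ routes with between $3$ and $Q$ customers each. □

**Theorem 1** *Assume (11).*

*(a) Inequality (8) defines a facet of $\mathcal P$ for every generic $F$ on $V^+$.*

*(b) Let $|S|\equiv1\pmod Q$ and $|S|\le n/3$. Inequality (7) with $F=\Gamma(S)\cup H$ defines a facet of $\mathcal P$ for every generic $H$ on $V^+\setminus S$.*

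*In (a), and for fixed $S$ in (b), distinct generic sets give distinct facets.*

**Proof.** Lemma 1 with $t=0$ gives a tight solution. A full route in $W$ whose only red edge is $v_1v_2$ extends to a solution, and that solution is not tight. The face is therefore nonempty and proper.

Let $a$ be a linear function of $(w,z,y)$ that is constant on the tight solutions. Write $a_{ijk}$ for its coefficient on $y_{ijk}$, and $a(R)$ for its value on a route $R$. We may subtract from $a$ multiples of the left-hand side of the inequality, and linear functions that are constant on $\mathcal P$. It suffices to reach a function that vanishes on $\mathcal P$.

*Step 1: good routes.* By Lemma 1, two collections of good routes as in that lemma have the same total value if they cover the same customers. We call this the exchange property.

Let $P$ be a full blue route, and let the blue route $P'$ arise from it by replacing $u$ with $v$. Let $P_1,P_1'$ be another such pair, with $P\cap P_1=\{u\}$. Exchanging $\{P,P_1'\}$ and $\{P',P_1\}$ gives $a(P)-a(P')=a(P_1)-a(P_1')$. Any two pairs can be compared with a third built from fresh customers, so this difference is a number $\Delta(u,v)$.

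Three blue routes that differ only in their first customer show that $\Delta(u,v)+\Delta(v,v')=\Delta(u,v')$. Thus $\Delta(u,v)=\pi_u-\pi_v$ for some $\pi$. Subtracting multiples of the left-hand sides of (3), we obtain $\Delta=0$.

Now let $R,R'$ be good routes with $R\cap S=R'\cap S$. Write $R\setminus R'=\{u_1,\dots,u_p\}$ and $R'\setminus R=\{u'_1,\dots,u'_p\}$. Build two disjoint full blue routes $P_1,P_2$ that have the $u'_j$ at odd positions and fresh customers elsewhere. Choose the neighbors of each $u'_j$ to be joined to $u_j$ in blue as well. This prescribes at most four colors for each fresh customer.

Replacing the $u'_j$ by the $u_j$ one at a time gives blue routes $P'_1,P'_2$ with unchanged values. Exchanging $\{R,P_1,P_2\}$ and $\{R',P'_1,P'_2\}$ gives $a(R)=a(R')$. After subtracting a multiple of the left-hand side of (4), we have:

> $(*)$ On good routes, $a(R)$ depends only on $R\cap S$, and it is zero if $R\cap S=\emptyset$.

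All later subtractions preserve $(*)$.

*Step 2: q-edges that avoid $S$.* A *prefix* is a path $(0,v_1,\dots,v_p)$ with customers in $W$ and $2\le p\le5$. Its value is the sum of $a$ over its q-edges. Suppose that two prefixes have the same length and the same last two customers, and that a common tail extends both to good routes. Then they have the same value, by $(*)$.

Blue prefixes have a common blue tail of fresh customers. Red prefixes have a common red tail of fresh customers, followed in Case C by one last customer from $S$. A tail of the second kind also serves a prefix with one blue edge followed by red edges. In Case C it serves a prefix with several blue edges followed by red edges.

Consequently, the value of a monochromatic prefix with $p$ customers that ends in $j,k$ is a number $\varphi_p(j,k)$. Put $\varphi(j,k)=\varphi_2(j,k)=a_{0jk}$. For a monochromatic path $(i,j,k)$ we have

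$$a_{ijk}=\varphi_{p+1}(j,k)-\varphi_p(i,j)\qquad(p=2,3,4).$$

Hence $D_p=\varphi_{p+1}-\varphi_p$ satisfies $D_p(i,j)=D_{p+1}(j,k)$ for $p=2,3$. Two ordered edges $(i,j)$ and $(i',j')$ of color $c$ have a common continuation by fresh customers $k,l$ in that color. So $D_2(i,j)=D_4(k,l)=D_2(i',j')$. Calling this constant $\mu_c$, we get

$$a_{ijk}=\varphi(j,k)-\varphi(i,j)+\mu_c\qquad\text{if $ij$ and $jk$ have color $c$.}\tag{12}$$

Comparing $(0,i,j,k)$ with a red prefix gives

$$a_{ijk}=\varphi(j,k)-\varphi(i,j)+\mu_{\rm red}\qquad\text{if $ij$ is blue and $jk$ is red.}\tag{13}$$

Put $\psi(jk)=\varphi(j,k)+\varphi(k,j)$. By (12), a full route of color $c$ has value

$$\psi(v_{Q-1}v_Q)+(Q-2)\mu_c.\tag{14}$$

The combination of (3) and (4) that has value $Q-|R|$ on each route has $\mu_{\rm blue}=\mu_{\rm red}=-1$. Subtract a multiple of it so that $\mu_{\rm blue}=0$. By $(*)$ and (14), $\psi=0$ on blue edges.

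In Case M, substitute $x_{ij}=\frac12\sum_k(y_{ijk}+y_{jik})$ in $s(F)$. The resulting function has $\mu_{\rm blue}=0$ and $\mu_{\rm red}=-2$. Subtract a multiple of it so that $\mu_{\rm red}=0$. Full red routes are good, so $\psi=0$ on red edges too.

In Case C, compare a prefix with colors blue, blue, red to a red prefix with the same last two customers $j,k$. By (12) and (13), their values are $\varphi(j,k)+\mu_{\rm red}$ and $\varphi(j,k)+2\mu_{\rm red}$. Hence $\mu_{\rm red}=0$. The symmetry $a_{ijk}=a_{kji}$ in (12) gives $\psi(ij)=\psi(jk)$, so $\psi$ is constant on the red graph, which is connected. The function $\kappa(S,F)$ has $\mu_{\rm blue}=\mu_{\rm red}=0$, with $\psi=0$ on blue edges and $\psi=2$ on red edges. Subtract a multiple of it so that $\psi=0$.

In both cases $\varphi$ is now antisymmetric. Extend it by zero to pairs that are not contained in $W$. By (12), (13) and symmetry, $a_{ijk}=\varphi(j,k)-\varphi(i,j)$ for every q-edge in $W\cup\{0\}$. The function with coefficients $\varphi(j,k)-\varphi(i,j)$ on all q-edges vanishes on every route, by telescoping. After we subtract it, $a_{ijk}=0$ for every q-edge that avoids $S$.

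*Step 3: q-edges that meet $S$ (Case C).* Subtract multiples of the left-hand sides of (3), for $i\in S$, so that good routes with exactly one customer in $S$ have value zero. This does not affect the conclusion of Step 2.

Good routes with two or three customers in $S$ then have value zero too. By $(*)$, it is enough to check a route that has these customers at positions $1,4$ or $1,4,7$, and whose edges inside $W$ are red. No q-edge contains two of them. Keep one of them and replace the others by fresh customers with red edges to their neighbors. The new route is good and has value zero, so the q-edges that contain the retained customer sum to zero. Adding over the two or three customers proves the claim.

Let $(i,j,k)$ be a path of customers that meets $S$. Choose fresh $u_1,\dots,u_{Q-2}$ so that the edges of $(k,u_1,\dots,u_{Q-2})$ inside $W$ are blue. Consider the routes

$$(0,i,j,k,u_1,\dots,u_{Q-3},0)\quad\text{and}\quad(0,j,k,u_1,\dots,u_{Q-2},0).$$

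The first is good, and the second is good or avoids $S$. Both have value zero, and subtracting gives $a_{ijk}=a_{0jk}-a_{0ij}$.

This identity now holds for all paths of three customers. By symmetry, $a_{0jk}+a_{0kj}$ takes the same value on adjacent edges. It is zero inside $W$, and hence everywhere. By telescoping, $a$ vanishes on every long route.

*Step 4: short routes.* In both cases $a$ now vanishes on long routes. By Lemma 1 with $t=0$, its constant value on tight solutions is zero. The lemma then gives $a(R)=0$ for every short route $R$ that occurs in a solution. Thus $a$ vanishes on $\mathcal P$, and the face is a facet.

*Distinctness.* The full routes in $W$ that occur in tight solutions are exactly the good ones. In Case C their edges between customers are exactly the blue edges. In Case M, an edge is red if and only if it lies on a path of $Q-2$ customers that becomes a good route however one customer is added at each end. So the facet determines $H$. □

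## 7. Strength of the lower bounds

Let $LP_0$ be the linear relaxation of the model of Section 3, strengthened by all the families proposed in Section 4 of [14] and by every inequality in $(\xi,x,w,z)$ that is valid for $\mathcal P$. In particular, $LP_0$ contains all valid CVRP inequalities.

### 7.1 Two instances with reload costs

Let $m$ be a large multiple of three and let $K=2m/3$. There are two classes $A,B$ of $m$ *light* customers each, with demand $1$, and we put $L=A\cup B$. There is also a set $S=\{s_1,s_2,s_3\}$ of *heavy* customers, with demand $D$.

| Instance | $D$ | $Q$ | $r(U)$ for $U\neq\emptyset$ with $0,1,2,3$ heavy customers |
|---|---|---|---|
| I | $2m+1$ | $6m+2$ | $1,1,1,2$ |
| II | $m^2-2m$ | $m^2$ | $1,1,2,3$ |

Let $F=\Gamma(S)\cup(A:B)$. The edges of $F\cup(0:S)$ use one transport mode and all other edges use a second. A q-edge costs $1$ if it changes mode and $0$ otherwise. A single-customer route costs $1$ for a heavy customer and $0$ for a light one.

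We define a fractional point with $w=z=0$ by assigning weights $\theta_R$ to routes.

- Weight $3/2$ is spread uniformly over the *alternating* routes $(0,s,u,v,u',s',0)$. Here $s,s'$ are heavy, $u,u'$ belong to one light class, and $v$ belongs to the other.
- Weight $K-3/2$ is spread uniformly over the *plain* routes $(0,u,v,u',0)$, whose three customers belong to one light class.

Each customer is covered with weight one. The point therefore satisfies (2)–(4). It respects the variable fixings, and its cost is zero.

**Lemma 2** *For sufficiently large $m$, this point is feasible for $LP_0$ in both instances.*

**Proof.** We state each family of [14] with $w=z=0$. For a customer set $U$, put $\ell=|U\cap L|$.

*Inequalities without $y$.* The small routes inequalities (MC16)–(MC18) are upper bounds on $w$ and $z$, so they hold.

Take a solution with three routes of the form $(0,s,u,u',v,0)$, where $s\in S$, $u,u'\in A$ and $v\in B$, and with $K-3$ plain routes. Average it over the group generated by the permutations of $S$, $A$ and $B$ and by an exchange of $A$ with $B$. The edge orbits are $(0:S)$, $(S:L)$, $(A:B)$, $(S:S)$, $(0:L)$ and $(A:A)\cup(B:B)$. Both this average and our point are invariant under the group, and both have orbit totals $3,3,3,0,2K-3,2K-3$. They therefore agree in $(\xi,x,w,z)$. So all valid inequalities in these variables hold, including (MC23) and (MC37).

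*Lifted capacity cuts.* The routes on which two given customers are at most two positions apart have total weight at most $\varepsilon=O(1/m)$. For two heavy customers this weight is zero. Hence

$$\kappa(U)=2|U|-2x(U:U)-2y(\delta^{ioi}(U))\ge2|U|-|U|^2\varepsilon,$$

and $\kappa(U)=2|U|$ if $|U|=1$ or $U\subseteq S$. By (6), we also have $\kappa(U)\ge x(0:U)\ge|U|/2$. Using the first bound for $|U|<16$ and the second for $|U|\ge16$, we obtain for nonempty $U$

$$\kappa(U)\ge2\max\{1,|U\cap S|\}\ge2r(U),\tag{15}$$

$$\kappa(U)\ge2r(U)+1\quad\text{if }|U|\ge2\text{ and }U\not\subseteq S,\tag{16}$$

$$\kappa(U)\ge2r(U)+2\quad\text{if }|U|\ge r(U)+2.\tag{17}$$

Inequality (15) gives (MC25) and (MC26).

*Triangle, conflicting edges and hypotour inequalities.* Every route through a customer $i$ has a run in any edge set containing $\Gamma(i)$. So the cuts (7) for single customers hold, and Proposition 2 applies.

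Inequality (MC22) reads $x_{ij}+y(i:V^+\setminus\{u,v\}:j)+y_{uiv}+y_{ujv}\le1$, and (MC24) reads $y_{0ij}+y_{0ji}\le1$. Their left-hand sides are at most $3\varepsilon$.

In (MC35) and (MC36) for a set $U$, the left-hand side is at least $\kappa(U)\ge2$. The right-hand side is twice a sum of $2r(U)\le6$ variables of q-edges or of edges in $E^+$, so it is at most $12\varepsilon$.

*Odd-set inequalities.* Inequality (MC19) reads $x(U:U)-y(U:U:U)\le(|U|-1)/2$, for odd $|U|\ge3$. If $|U|<21$, its left-hand side is $O(\varepsilon)$.

In general, the left-hand side is the weighted number of maximal subpaths in $U$ with at least two customers. Alternating routes contribute at most $3$. A plain route has at most one such subpath, which contains its middle customer. Each customer is the middle of plain routes of total weight at most $1/3$. The total is thus at most $3+|U|/3$, which suffices for $|U|\ge21$.

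*The q-capacity cuts.* Put $\rho(U)=\min\{|U|-1,r(U)\}$. Let $|U|\ge3$ and $U'\subset U$, with $\rho(U\setminus U')=\rho(U)=\rho$. Inequalities (MC27) and (MC28) require

$$|U|-y(U:U:U)-y(V\setminus U:U':V\setminus U)\ge\rho+1.$$

The left-hand side is $\sum_R\theta_Rf(R)$. Here $f(R)$ counts $2$ for each maximal subpath in $U$ with at least two customers, and $1$ for each one that is a single customer of $U\setminus U'$.

Choose $T\subseteq U\setminus U'$ with $|T|=\rho+1$. If $\rho\ge2$, the set $U\setminus U'$ has at least $\rho$ heavy customers, and we choose $T$ with at most one light member. We have $\sum_R\theta_R|R\cap T|=\rho+1$. Moreover, $f(R)\ge|R\cap T|$ unless one subpath contains three members of $T$.

Such an exception requires $\rho\ge2$, $\ell\ge3$, and an alternating route inside $U$ through the light member of $T$. These routes fall short by one and have total weight $O(\ell^2/m^3)$. But then $U$ contains $\Omega(\ell^2)$ edges inside $A$ or $B$, each of value $\Omega(1/m)$. The plain routes that use them have total weight $\Omega(\ell^2/m)$ and satisfy $f(R)\ge2\ge|R\cap T|+1$. They cover the deficit.

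*Comb inequalities.* A comb has a handle $H\subset V^+$ and teeth $T\subset V$ that meet both $H$ and its complement. The intersection of two teeth is contained in $H$ or disjoint from it. For each tooth put $X=T\cap H$. Put $Y=T\setminus H$ if $0\notin T$, and $Y=V\setminus T$ otherwise. Let $\sigma(T)=y(X:V\setminus T:X)+y(Y:V\setminus T:Y)$ if $0\notin T$, and $\sigma(T)=0$ otherwise. When $N=\sum_T\big(r(X)+r(Y)+r(X\cup Y)\big)$ is odd, (MC30) reads

$$\xi(\delta(H))+\sum_T\big(\xi(\delta(T))-2\sigma(T)\big)\ge N+1.$$

If every $\sigma(T)$ vanishes at our point, this is the valid CVRP comb inequality of [12], which holds.

Otherwise, we use the fact that the left-hand side is at least $\frac12\sum_T\big(\kappa(X)+\kappa(Y)+\kappa(X\cup Y)\big)$, as in the proof of Proposition 9 of [14]. Indeed, the sets $(T\cap H:T\setminus H)$ are disjoint subsets of $\delta(H)$, and each q-edge counted in $\sigma(T)$ is subtracted in two of the three terms. By (15), it suffices to find a total excess of $2$ of these $\kappa$-values over the corresponding values $2r$.

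A tooth with $\sigma(T)>0$ has $T=X\cup Y$, $|T|\ge3$ and $T\not\subseteq S$. If $|T|\ge r(T)+2$, apply (17). If not, we are in Instance II and $T$ has exactly one light customer. Since $\sigma(T)>0$, both $X$ and $Y$ contain heavy customers, so $T$ contributes an even amount to $N$. Another tooth contributes an odd amount. Its set $X\cup Y$ has at least two customers and is not contained in $S$. Apply (16) to both teeth.

*Framed capacity inequalities.* For a partition $U_1,\dots,U_t$ of $U$, inequality (MC31) reads

$$\kappa(U)+\sum_j\kappa(U_j)\ge2\,BPP+2\sum_jr(U_j).$$

Here each $d(U_j)$ is split into $r(U_j)$ items, all but the last of size $Q$, and $BPP$ is the number of bins of size $Q$ that these items need. Adding light customers to a nonempty set does not change $r$. So if $U$ meets $S$, all the purely light parts fit in one bin with the last item of a part that meets $S$. Otherwise one bin suffices. Hence $BPP\le\max\{1,|U\cap S|\}$, and (15) applies.

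*Multistar inequalities.* By Proposition 4, we need $s(\Gamma(U))\ge0$. This quantity is a weighted sum of terms (9). In Instance I all our routes respect the capacity, so no term is negative.

In Instance II, a negative term arises only from an alternating route with a light customer in $U$. These routes have total weight at most $9\ell/(4m)$, and each contributes at least $-2Q$. The plain routes that meet $U$ have total weight at least $\ell/4$, and each contributes at least $2(Q-3)\ge Q$. The sum is nonnegative for $m\ge18$. □

### 7.2 The effect of one inequality

**Theorem 2** *For all sufficiently large multiples $m$ of three, $LP_0$ has value $0$ on Instances I and II.*

*(a) On Instance I, the value stays $0$ if the point must also arise from the set-partitioning relaxation over elementary, capacity-feasible routes. Adding to $LP_0$ the single cut (7) for $(S,F)$ raises the value to $1$, which is the optimal value.*

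*(b) On Instance II, adding to $LP_0$ the single inequality (8) for $F$ raises the value to at least $3-12/m$. The optimal value is $3$.*

**Proof.** Costs are nonnegative, so Lemma 2 gives the value zero. In Instance I, the weights $\theta$ form a feasible solution of the set-partitioning relaxation.

Now consider any point of $LP_0$. Let $\eta$ be the total value of the q-edges in $\partial F$ with a light middle customer, and let $\zeta=w(S)+z(S:L)$. The cost (1) is at least $\eta+\zeta$. Also,

$$y(\partial F)=\eta+x(0:S),\qquad x(0:S)\le y(V:S:V)=3-\zeta-2z(S:S).$$

(a) Since $h(S)=\zeta+z(S:S)$, the cut gives $4\le\kappa(S,F)\le\eta+\zeta+3$. So the cost is at least $1$. This value is attained by $(0,s_1,s_2,0)$, $(0,s_3,0)$ and $K-2$ routes that each stay in one light class.

(b) Here $z(S:S)=0$. Every q-edge with a heavy middle customer contains an edge of $\Gamma(S)$, so the second sum in (8) is at least $D(3-\zeta)$. The first is at most $Q\eta+(Q-D)(3-\zeta)$. Hence

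$$\eta\ge\frac{2D-Q}{Q}(3-\zeta)=\Big(1-\frac4m\Big)(3-\zeta),$$

and $\eta+\zeta\ge3-12/m$. Serving the heavy customers alone, with all other routes inside one light class each, costs $3$. This is optimal because solutions have integer costs. □

## 8. Concluding remarks

Indexing the capacity and multistar inequalities by edge sets unifies several families of [14] and makes multistar separation exact and polynomial. It also produces new facets and closes gaps that none of the inequalities of [14] can reduce.

Our facet result is restricted to unit demands and to the size conditions of Theorem 1. The instances of Section 7 use more than the minimum number of vehicles. For the capacity cuts we optimize exactly over the edge set, while the customer set must still be enumerated or found heuristically.

In a model with one variable per feasible route, (8) holds automatically and (7) follows from the cuts of [2]. The benefit of the new inequalities is that they need only the $O(n^3)$ variables of the three-index formulation. We have not tested them computationally. A natural first test is the set of reload-cost instances of [14], where the reported root gaps are large.

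## References

[1] Augerat, P.: Approche polyédrale du problème de tournées de véhicules. Ph.D. thesis, Institut National Polytechnique de Grenoble (1995)

[2] Baldacci, R., Christofides, N., Mingozzi, A.: An exact algorithm for the vehicle routing problem based on the set partitioning formulation with additional cuts. Mathematical Programming 115, 351–385 (2008)

[3] Chvátal, V., Erdős, P.: A note on Hamiltonian circuits. Discrete Mathematics 2, 111–113 (1972)

[4] Fischer, A.: An analysis of the asymmetric quadratic traveling salesman polytope. SIAM Journal on Discrete Mathematics 28, 240–276 (2014)

[5] Fischer, A., Fischer, F.: An extended approach for lifting clique tree inequalities. Journal of Combinatorial Optimization 30, 489–519 (2015)

[6] Fischer, A., Helmberg, C.: The symmetric quadratic traveling salesman problem. Mathematical Programming 142, 205–254 (2013)

[7] Fischetti, M., Salazar González, J.J., Toth, P.: The symmetric generalized traveling salesman polytope. Networks 26, 113–123 (1995)

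[8] Gamvros, I., Gouveia, L., Raghavan, S.: Reload cost trees and network design. Networks 59, 365–379 (2012)

[9] Gouveia, L.: A result on projection for the vehicle routing problem. European Journal of Operational Research 85, 610–624 (1995)

[10] Letchford, A.N., Eglese, R.W., Lysgaard, J.: Multistars, partial multistars and the capacitated vehicle routing problem. Mathematical Programming 94, 21–40 (2002)

[11] Letchford, A.N., Salazar-González, J.J.: Projection results for vehicle routing. Mathematical Programming 105, 251–274 (2006)

[12] Lysgaard, J., Letchford, A.N., Eglese, R.W.: A new branch-and-cut algorithm for the capacitated vehicle routing problem. Mathematical Programming 100, 423–445 (2004)

[13] de Meijer, F., Sotirov, R.: The Chvátal-Gomory procedure for integer SDPs with applications in combinatorial optimization. arXiv:2201.10224 (2022)

[14] Martinelli, R., Contardo, C.: The quadratic capacitated vehicle routing problem. Les Cahiers du GERAD G–2013–74 (2013)

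[15] Martinelli, R., Contardo, C.: Exact and heuristic algorithms for capacitated vehicle routing problems with quadratic costs structure. INFORMS Journal on Computing (2015). DOI 10.1287/ijoc.2015.0649

[16] van Montfort, L., Leitner, M., Paradiso, R.: An exact algorithm for vehicle routing problems with temporal dependency constraints. arXiv:2604.16064 (2026)

[17] Rostami, B., Malucelli, F., Belotti, P., Gualandi, S.: Lower bounding procedure for the asymmetric quadratic traveling salesman problem. European Journal of Operational Research 253, 584–592 (2016)
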